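# PERTURBED HYBRID STEEPEST DESCENT FOR A GENERAL FAMILY OF OPERATORS: THE EXACT TOLERANCE FOR MOVING FIXED POINT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the averaged hybrid steepest descent method, with vanishing nonsummable step sizes $\alpha_n$, for a strongly monotone Lipschitz variational inequality over the common fixed point set $C$ of a family of mappings in a Hilbert space. Sahu, Shi, Wong and Yao proved strong convergence under a relative demiclosedness condition, for perturbations of order $o(\alpha_n)$. We extend their theorem and prove a converse. Let $\{\delta_n\}$ be a positive null sequence. Consider all nonexpansive auxiliary sequences that satisfy the demiclosedness condition and whose $n$th fixed point set comes within $\delta_n$ of every point of $C$. The method converges to the solution for all of them if and only if $\delta_n^2$ is $o(\alpha_n)$ in an averaged sense, or $C$ has an interior point, or $C$ is affine of finite codimension. For averaged projections, we characterize the consistent families of closed convex sets that tolerate all uniformly vanishing Hausdorff perturbations, when the family is finite, or countable in a finite dimensional space.

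*2020 Mathematics Subject Classification.* 47H09, 47J20, 47J25, 90C25.

*Key words and phrases.* Convex feasibility problems, demiclosedness, Hausdorff perturbations, hybrid steepest descent method, variational inequality problems.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $F:\mathcal H\to\mathcal H$ be $\eta$-strongly monotone and $L$-Lipschitz. The *variational inequality problem*

$$\text{find } x^*\in C\quad\text{such that } \langle F(x^*),z-x^*\rangle\ge 0\ \text{ for all } z\in C \tag{1.1}$$

has exactly one solution. When $F$ is a gradient, it is a constrained convex minimization problem.

Yamada's hybrid steepest descent method [14] solves (1.1) without projecting onto $C$, provided $C$ is the fixed point set of a nonexpansive mapping. Sahu, Shi, Wong and Yao [13] treated $C=\bigcap_\lambda\operatorname{Fix}(T_\lambda)$ for an arbitrary family $\{T_\lambda\}$. They used auxiliary mappings $\widetilde S_n$ and the iteration

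$$y_n=\theta_nx_n+(1-\theta_n)\widetilde S_nx_n,\qquad x_{n+1}=y_n-\alpha_n\mu F(y_n), \tag{1.2}$$

under the following conditions:

**(A1)** $\alpha_n\in(0,1]$, $\alpha_n\to0$ and $\sum_n\alpha_n=+\infty$;

**(A2)** $0<a\le\theta_n\le b<1$;

**(D)** if $u_n-\widetilde S_nu_n\to0$, then every weak subsequential limit of $\{u_n\}$ lies in $C$.

Their main result [13, Theorem 5.1] gives $x_n\to x^*$ when, moreover, $\mu\in(0,2\eta/L^2)$, $\|\widetilde S_nx-\widetilde S_ny\|\le\|x-y\|+a_n$, $\widetilde S_{n+1}x_n-\widetilde S_nx_n\to0$, and

$$\|\widetilde S_nz-z\|+a_n=o(\alpha_n)\quad\text{for } z\in C. \tag{1.3}$$

For strongly quasi-nonexpansive mappings that fix $C$ exactly, no comparison of consecutive mappings is needed; see Aoyama and Kohsaka [1], Cegielski [5], and Cegielski, Reich and Zalas [6]. The usual perturbation results ask for errors that are summable or of order $o(\alpha_n)$; see, e.g., [2, 10, 11].

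A different line of work concerns alternating projections between two sets under Attouch–Wets perturbations. De Bernardi and Miglierina proved norm convergence, with no rate assumption, when the intersection has an interior point [7]. For regular pairs with bounded intersection, they proved that the distance to the intersection tends to zero [8]. Battistoni, Daniilidis, De Bernardi and Miglierina [3] obtained the converse of the latter result. These iterations have no step sizes and do not select a prescribed point of $C$.

In this paper, we determine what should replace (1.3) when the fixed point sets move. Suppose that the $\widetilde S_n$ are nonexpansive and that $d(z,\operatorname{Fix}\widetilde S_n)\le\delta_n$ for $z\in C$, where $0<\delta_n\to0$. Already for projections, this guarantees (1.3) only if $\delta_n=o(\alpha_n)$. Theorem 5.3 shows that, under (A1), (A2) and (D), convergence to $x^*$ is guaranteed *if and only if* one of the following holds:

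- $\delta_n^2$ is $o(\alpha_n)$ in the averaged sense of Definition 2.1;
- $C$ has an interior point;
- $C$ is an affine subspace of finite codimension.

The equivalence holds for each individual $C$, $F$ and choice of parameters. Sufficiency comes from Theorem 5.1, which allows discontinuous mappings and additive errors, and contains the convergence assertion of [13, Theorem 5.1]. The quadratic condition is analogous to the classical rule $\delta^2/\alpha\to0$ in Tikhonov regularization [9].

For averaged projections onto Hausdorff perturbations of sets $C_i$, the answer depends on the family as well as on its intersection. Suppose the family is finite, or countable with $\dim\mathcal H<\infty$. Theorem 6.2 shows that no rate is needed exactly when, for some ball centered in $C$, the sets that do not contain the ball form a boundedly regular family with affine intersection. Every consistent finite system of linear equations and inequalities has this property.

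Section 2 contains lemmas on sequences and convex sets. Section 3 introduces our perturbation hypothesis. In Section 4, convergence is reduced to the construction of small corrections of the squared distance to $x^*$. Section 5 proves the convergence theorem and its converse. Section 6 treats convex feasibility problems and gives examples.

## 2. Preliminaries

Throughout, $\mu>0$ is fixed, (A1) and (A2) hold, and $\kappa=a(1-b)/2$. We write $B_r[x]$ for a closed ball, $P_E$ for the metric projection onto $E$, and $d_H$ for the Hausdorff distance.

**Definition 2.1.** A nonnegative sequence $\{e_n\}$ is *negligible* if, for every $t>0$,

$$\beta_n(t):=\sup_{m\ge n}\sum_{k=n}^{m-1}(e_k-t\alpha_k)\longrightarrow0\quad\text{as } n\to\infty .$$

Summable sequences and sequences of order $o(\alpha_n)$ are negligible. Negligible sequences tend to zero, and their sums and positive multiples are negligible. Since $\beta_n(t)\ge e_n-t\alpha_n+\beta_{n+1}(t)$, a negligible sequence satisfies, for each $t>0$,

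$$e_n\le t\alpha_n+\beta_n-\beta_{n+1},\qquad\text{where } 0\le\beta_n\to0. \tag{2.1}$$

If $\{e_n\}$ is not negligible, then there are $t>0$ and successive disjoint finite intervals $J_1,J_2,\dots$ of integers such that

$$\sum_{n\in J_j}(e_n-t\alpha_n)\ge t\quad\text{for all } j. \tag{2.2}$$

The next lemma is a variant of the subsequence technique of Maingé [12].

**Lemma 2.2.** *For a bounded real sequence $\{s_n\}$ there are indices $n_k\uparrow\infty$ such that $s_{n_k+1}\to\limsup_ns_n$ and $\liminf_k(s_{n_k+1}-s_{n_k})/\alpha_{n_k}\ge0$.*

*Proof.* Put $s=\limsup_n s_n$ and let $\gamma>0$. It suffices to find infinitely many $n$ with $s_{n+1}>s-\gamma$ and $s_{n+1}-s_n\ge-\gamma\alpha_n$. If there were only finitely many, then for large $n$ the inequality $s_{n+1}>s-\gamma$ would imply $s_n>s_{n+1}+\gamma\alpha_n$. The first inequality holds infinitely often, so by backward induction both would hold for all large $n$. Then $s_n\to-\infty$, a contradiction. □

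For a nonempty closed convex set $E$, put

$$h_E(\nu)=\sup_{z\in E}\langle\nu,z\rangle,\qquad g_E(\nu,x)=h_E(\nu)-\langle\nu,x\rangle .$$

Both functions are sublinear in $\nu$. By separation, $B_r[x]\subseteq E$ if and only if $g_E(\nu,x)\ge r$ for all unit vectors $\nu$, and

$$d(x,E)=\max\Big\{0,\ \sup_{\|\nu\|=1}\big(-g_E(\nu,x)\big)\Big\}. \tag{2.3}$$

The following lemma moves a set away from one point while making it contain another.

**Lemma 2.3.** *Let $E$ be nonempty, closed and convex, let $\delta>0$, and let $d(c,E)\le\delta$.*

*(a) For a unit vector $\nu$ with $h_E(\nu)<\infty$, the set $K=\overline{\operatorname{conv}}(\{c\}\cup(E-\delta\nu))$ contains $c$, satisfies $d_H(K,E)\le\delta$, and*

$$d(x,K)\ge\min\{g_E(\nu,c),\delta\}-g_E(\nu,x)\quad\text{for all } x\in\mathcal H. \tag{2.4}$$

*(b) Let $\ell>0$ and $A\ge0$. Let $q$ be a unit vector with $\langle q,c\rangle\le-2\ell$ and $h_E(q)\le A$. Put*

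$$\chi=\frac{\ell}{32(A+\ell)}. \tag{2.5}$$

*Suppose that $\delta\le4(A+\ell)$, $d(c,E)\le\chi\delta$, $\|x\|\le\ell$ and $B_{\chi\delta}[x]\not\subseteq E$. Then the right side of (2.4) is at least $\chi\delta$ for some $\nu$ as in (a).*

*Proof.* (a) The closed convex set $\{z:d(z,E)\le\delta\}$ contains $K$, and $K$ contains $E-\delta\nu$. Hence $d_H(K,E)\le\delta$. Since $h_K(\nu)=\max\{\langle\nu,c\rangle,h_E(\nu)-\delta\}$, (2.4) follows from (2.3).

(b) Put $\omega=\chi\delta\le\delta/32$ and $\tau=\delta/(8(A+\ell))\le1/2$, so that $\tau\ell=4\omega$. Choose a unit vector $\nu_0$ with $g_E(\nu_0,x)<\omega$. By (2.3), $g_E(\nu_0,c)\ge-\omega$, and so $\langle\nu_0,x-c\rangle\ge-2\omega$. The vector $\nu_1=\nu_0+\tau q$ satisfies $1/2\le\|\nu_1\|\le2$ and

$$\langle\nu_1,x-c\rangle\ge-2\omega+\tau\ell=2\omega,\qquad g_E(\nu_1,x)\le\omega+\tau(A+\ell)\le\delta/4 .$$

For $\nu=\nu_1/\|\nu_1\|$ we obtain $g_E(\nu,c)-g_E(\nu,x)\ge\omega$ and $\delta-g_E(\nu,x)\ge\delta/2\ge\omega$. □

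We also record a consequence of the firm nonexpansiveness of projections. Suppose that closed convex sets $K_i$ all contain $c$, and that $w_i\ge0$ sum to $1$. If $y=\theta_nx+(1-\theta_n)\sum_iw_iP_{K_i}x$, then

$$\|y-c\|^2\le\|x-c\|^2-(1-b)\sum_iw_i\,d(x,K_i)^2. \tag{2.6}$$

## 3. Offsets and the demiclosedness principle

### 3.1. Offsets

**Definition 3.1.** A mapping $T:\mathcal H\to\mathcal H$ has *offset at most $\delta$ at $z$* if

$$\|Tx-z\|^2\le\|x-z\|^2+2\delta\|x-Tx\|\quad\text{for all } x\in\mathcal H.$$

In terms of the residual $r=x-Tx$, this reads

$$\tfrac12\|r\|^2+\langle r,z-x\rangle\le\delta\|r\|. \tag{3.1}$$

In particular, $\|r\|\le2\|x-z\|+2\delta$.

**Lemma 3.2.** *Let $T:\mathcal H\to\mathcal H$, $x\in\mathcal H$ and $r=x-Tx$.*

*(a) If $T$ is quasi-nonexpansive, then it has offset at most $d(z,\operatorname{Fix}T)$ at $z$.*

*(b) If $T$ has offset at most $\delta$ at every point of an affine subspace $M$, then $r\perp M-M$.*

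*(c) If $T$ has offset at most $\delta$ at $z_0$ and at every point of $B_\rho[p]$, then for $s\in[0,1]$ and $z=(1-s)z_0+sp$,*

$$\tfrac12\|r\|^2+\langle r,z-x\rangle\le(\delta-s\rho)\|r\|.$$

*Proof.* The left side of (3.1) is an affine function of $z$ with gradient $r$. In (a), it is nonpositive on $\operatorname{Fix}T$. In (b), it is bounded above on $M$. In (c), maximizing over the ball shows that its value at $p$ is at most $(\delta-\rho)\|r\|$. The three assertions follow. □

Our perturbation hypothesis is the following.

**(B)** There are a nonnegative null sequence $\{\delta_n\}$, a negligible sequence $\{\varepsilon_n\}$, and finite or countable convex combinations $S_n=\sum_iw_{n,i}S_{n,i}$ such that every $S_{n,i}$ has offset at most $\delta_n$ at $x^*$, and $\|\widetilde S_nx-S_nx\|\le\varepsilon_n$ for all $x$.

The series converge by the bound following (3.1). A combination may have just one term. Put

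$$U_n=\theta_nI+(1-\theta_n)S_n,\qquad D_n(x)=\sum_iw_{n,i}\|x-S_{n,i}x\|^2 .$$

By convexity, $\|x-U_nx\|\le\|x-S_nx\|\le\sqrt{D_n(x)}$.

**Lemma 3.3.** *If all $S_{n,i}$ have offset at most $\delta_n$ at $z$, then for every $x$,*

$$\tfrac12D_n(x)\le\delta_n\sqrt{D_n(x)}+\langle x-S_nx,x-z\rangle, \tag{3.2}$$

$$\|U_nx-z\|^2\le\|x-z\|^2-\kappa D_n(x)+\delta_n^2/\kappa. \tag{3.3}$$

*Proof.* Averaging (3.1) and using the Cauchy–Schwarz inequality gives (3.2). Expanding the square and applying (3.2), we get

$$\|U_nx-z\|^2\le\|x-z\|^2-\theta_n(1-\theta_n)D_n(x)+2\delta_n\sqrt{D_n(x)}.$$

Now use $\theta_n(1-\theta_n)\ge2\kappa$ and $2\delta_n\sqrt{D_n(x)}\le\kappa D_n(x)+\delta_n^2/\kappa$. □

### 3.2. Demiclosedness

**Lemma 3.4.** *Assume (B) and (D).*

*(a) If $n_k\uparrow\infty$, $u_k\rightharpoonup u$ and $u_k-\widetilde S_{n_k}u_k\to0$, then $u\in C$.*

*(b) For $R,\sigma>0$ there is $\gamma'\in(0,\sigma]$ such that, for all large $n$ and all $x\in B_R[x^*]$,*

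$$\|x-\widetilde S_nx\|\le\gamma'\quad\Longrightarrow\quad\langle F(x^*),x-x^*\rangle\ge-\sigma .$$

*Proof.* (a) We have $\|x^*-\widetilde S_nx^*\|\le2\delta_n+\varepsilon_n\to0$. Apply (D) to the sequence equal to $u_k$ at the index $n_k$ and to $x^*$ elsewhere.

(b) Otherwise, weak compactness and (a) give $u\in C$ with $\langle F(x^*),u-x^*\rangle\le-\sigma$, contrary to (1.1). □

## 4. The hybrid steepest descent method and its correctors

The error $\delta_n^2/\kappa$ in (3.3) may be much larger than $\alpha_n$. It can sometimes be removed by a small change in the function that measures progress.

**Definition 4.1.** Assume (B). A *corrector of slope $\gamma$* is a $\gamma$-Lipschitz function $\psi:\mathcal H\to\mathbb R$ such that $W=\|\cdot-x^*\|^2+\psi$ satisfies

$$W(U_nx)\le W(x)+e_n\quad\text{for all } x\in\mathcal H \text{ and } n\ge n_0,$$

for some $n_0$ and some negligible sequence $\{e_n\}$.

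**Proposition 4.2.** *Assume (B) and (D). If there are correctors of arbitrarily small slope, then every orbit of (1.2) converges strongly to $x^*$.*

*Proof.* Translate so that $x^*=0$, and put $v_n=U_nx_n$. All estimates below are for large $n$.

Take any corrector of slope $\gamma\le1$, normalized by $\psi(0)=0$. We have $\|y_n-v_n\|\le\varepsilon_n$, and $\|v_n\|\le\|x_n\|+\delta_n/\sqrt\kappa$ by (3.3). Therefore

$$W(y_n)\le W(v_n)+\varepsilon_n(2\|v_n\|+\varepsilon_n+1)\le W(x_n)+e_n'(1+\|x_n\|), \tag{4.1}$$

where $e_n'=e_n+2\varepsilon_n$ is negligible. Strong monotonicity gives

$$W(x_{n+1})\le W(y_n)-\mu\alpha_nG_n, \tag{4.2}$$

where

$$G_n=2\eta\|y_n\|^2+2\langle F(0),y_n\rangle-\gamma\|F(y_n)\|-\mu\alpha_n\|F(y_n)\|^2 .$$

*Step 1: boundedness.* The function $V=W+2$ satisfies $1+\|x\|\le V(x)\le3(1+\|x\|^2)$. Since $F$ is Lipschitz and $\alpha_n\to0$, we have $G_n\ge\eta\|y_n\|^2-K_0$ for a constant $K_0$. With $c=\mu\eta/3$, (4.1) and (4.2) yield

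$$V(x_{n+1})\le(1-c\alpha_n)(1+e_n')V(x_n)+K_1\alpha_n$$

for a constant $K_1$. Apply (2.1) to $\{e_n'\}$ with $t=c/2$, and put $\zeta_n=\exp(\beta_n)V(x_n)$. For a constant $K_2$,

$$\zeta_{n+1}\le\exp(-c\alpha_n/2)\zeta_n+K_2\alpha_n\le(1-c\alpha_n/4)\zeta_n+K_2\alpha_n\le\max\{\zeta_n,4K_2/c\}.$$

Thus $\{x_n\}$ is bounded. Fix a common bound $R$ for $\|x_n\|$, $\|y_n\|$, $\|F(y_n)\|$ and $\|F(0)\|$.

*Step 2: convergence.* Let $\sigma\in(0,1)$ and take $\gamma'$ from Lemma 3.4(b). Now use a corrector of slope $\gamma\le\kappa\gamma'/2$; in particular, $\gamma\le\sigma$. By (2.1), there is a nonnegative null sequence $\{\beta_n\}$ with

$$(1+R)e_n'\le\mu\sigma\alpha_n+\beta_n-\beta_{n+1}.$$

The bounded sequence $s_n=W(x_n)+\beta_n$ then satisfies $s_{n+1}-s_n\le\mu\alpha_n(\sigma-G_n)$. Along the indices $n_k$ of Lemma 2.2,

$$\limsup_kG_{n_k}\le\sigma. \tag{4.3}$$

Also $x_{n+1}-v_n\to0$, and $W$ is Lipschitz on bounded sets. Hence (3.3) gives

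$$s_{n+1}-s_n=W(v_n)-W(x_n)+o(1)\le-\kappa D_n(x_n)+\gamma\sqrt{D_n(x_n)}+o(1).$$

The left side has nonnegative lower limit along $n_k$. It follows that $\limsup_k\sqrt{D_{n_k}(x_{n_k})}\le\gamma/\kappa\le\gamma'/2$.

For large $k$, we therefore have $\|x_{n_k}-\widetilde S_{n_k}x_{n_k}\|\le\gamma'$. This gives $\|y_{n_k}-x_{n_k}\|\le\sigma$ and, by Lemma 3.4(b), $\langle F(0),y_{n_k}\rangle\ge-\sigma(1+R)$. From (4.3),

$$2\eta\limsup_k\|y_{n_k}\|^2\le3\sigma(1+R).$$

Finally, $|\psi(x_n)|\le\sigma R$ and $x_{n+1}-y_n\to0$, so

$$\limsup_n\|x_n\|^2\le\lim_ks_{n_k+1}+\sigma R\le\frac{3\sigma(1+R)}{2\eta}+2\sigma R .$$

Since $R$ does not depend on $\sigma$, letting $\sigma\to0$ finishes the proof. □

## 5. Convergence of the algorithm

**Theorem 5.1.** *Let $\{T_\lambda\}$ be any family of self-mappings of $\mathcal H$ whose common fixed point set $C$ is nonempty, closed and convex. Let $F$ be strongly monotone and Lipschitz, and let $x^*$ solve (1.1). Assume (A1), (A2), (B), (D) and one of the following.*

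*(i) $\{\delta_n^2\}$ is negligible.*

*(ii) There are a closed affine subspace $M$ containing $x^*$, a point $p\in M$ and $\rho>0$ with these properties. Each $S_{n,i}$ has offset at most $\delta_n$ either at every point of $M$ or at every point of $B_\rho[p]$, and*

$$m(t):=\liminf_{n\to\infty}\ \inf\{D_n(x):d(x,M)\ge t\}>0\quad\text{for all } t>0. \tag{5.1}$$

*Then, for every $\mu>0$ and $x_1\in\mathcal H$, the orbit of (1.2) converges strongly to $x^*$.*

Condition (ii) imposes no rate on $\delta_n$, and (5.1) is vacuous when $M=\mathcal H$.

*Proof.* We apply Proposition 4.2. Under (i), $\psi=0$ is a corrector by (3.3).

Assume (ii). Let $Q$ be the orthogonal projection onto $M-M$. Fix $s\in(0,1)$, and put $z=(1-s)x^*+sp\in M$ and $t_0=s\rho/2$. Choose $\xi\in(0,t_0]$ with $\xi^2<\kappa m(t_0)$. Define

$$W(x)=\max\{\|x-z\|^2,\ \|Q(x-z)\|^2+\xi^2\}=\|x-z\|^2+\max\{\xi^2-d(x,M)^2,0\}.$$

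The function $W-\|\cdot-x^*\|^2$ has Lipschitz constant at most

$$2\|z-x^*\|+2\xi\le s(2\|p-x^*\|+\rho).$$

As $s$ is arbitrary, it suffices to prove $W\circ U_n\le W$ for all large $n$.

By Lemma 3.2(c), every $S_{n,i}$ has offset at most $\delta_n$ at $z$, so (3.3) holds at $z$. Take $n$ so large that $\delta_n\le t_0$, $\delta_n^2/\kappa\le3\xi^2/4$, and

$$\kappa D_n(x)-\delta_n^2/\kappa\ge\begin{cases}0&\text{if } d(x,M)\ge\xi/2,\\ \xi^2&\text{if } d(x,M)\ge t_0.\end{cases}$$

If $d(x,M)\ge t_0$, then

$$W(U_nx)\le\|U_nx-z\|^2+\xi^2\le\|x-z\|^2\le W(x).$$

Now let $d(x,M)<t_0$, and write $r=x-S_{n,i}x$. If the offset bound for $S_{n,i}$ holds on $M$, then $Qr=0$ by Lemma 3.2(b). If it holds on the ball, then Lemma 3.2(c) gives

$$\tfrac12\|Qr\|^2+\langle Qr,z-x\rangle\le\tfrac12\|r\|^2+\langle r,z-x\rangle+t_0\|r\|\le(\delta_n-t_0)\|r\|\le0 .$$

In both cases $\|Q(S_{n,i}x-z)\|\le\|Q(x-z)\|$. By convexity,

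$$\|Q(U_nx-z)\|^2+\xi^2\le W(x).$$

It remains to bound $\|U_nx-z\|^2$. If $d(x,M)\ge\xi/2$, it is at most $\|x-z\|^2$. Otherwise, by (3.3), it is at most

$$\|Q(x-z)\|^2+\xi^2/4+\delta_n^2/\kappa\le W(x).$$

Hence $W(U_nx)\le W(x)$ for every $x$. □

**Remark 5.2.** Under the hypotheses of [13, Theorem 5.1], put $\varepsilon_n=a_n+\|\widetilde S_nx^*-x^*\|=o(\alpha_n)$. Then $\|\widetilde S_nx-x^*\|\le\|x-x^*\|+\varepsilon_n$. Let $S_nx$ be the projection of $\widetilde S_nx$ onto the ball with center $x^*$ and radius $\|x-x^*\|$. This gives (B) with $\delta_n=0$. The convergence assertion of that theorem is therefore a special case of Theorem 5.1(i). The upper bound on $\mu$ and the condition on $\widetilde S_{n+1}x_n-\widetilde S_nx_n$ are not needed.

Given a positive null sequence $\{\delta_n\}$, call $\{\widetilde S_n\}$ *admissible* if the $\widetilde S_n$ are nonexpansive, (D) holds, and

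$$d(z,\operatorname{Fix}\widetilde S_n)\le\delta_n\quad\text{for all } z\in C \text{ and } n\in\mathbb N .$$

**Theorem 5.3.** *Fix a nonempty closed convex set $C$, a strongly monotone Lipschitz operator $F$, a number $\mu>0$, sequences satisfying (A1) and (A2), and a positive null sequence $\{\delta_n\}$. The following are equivalent.*

*(a) For every admissible sequence and every $x_1$, the orbit of (1.2) converges strongly to $x^*$.*

*(b) $\{\delta_n^2\}$ is negligible, or $\operatorname{int}C\ne\emptyset$, or $C$ is an affine subspace of finite codimension.*

*If (b) fails, then for every $x_1$ there is an admissible sequence of projections $P_{K_n}$ for which $x_n\not\to x^*$. If, in addition, $C$ is not affine, one can arrange that $d_H(K_n,C)\le\delta_n$.*

*Proof.* Translate so that $x^*=0$.

(b)⟹(a). By Lemma 3.2(a), (B) holds with one term and $\varepsilon_n=0$. The first two alternatives are covered by Theorem 5.1(i), and by Theorem 5.1(ii) with $M=\mathcal H$. For the third we take $M=C$ and verify (5.1).

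Put $R_n=I-\widetilde S_n$. By Lemma 3.2(b), $R_n$ takes values in $M^\perp$. For $l\in M$, nonexpansiveness gives

$$\|l\|^2+\|R_n(x+l)-R_nx\|^2=\|\widetilde S_n(x+l)-\widetilde S_nx\|^2\le\|l\|^2 .$$

Thus $R_n(x+l)=R_nx$, and we need only consider $x\in M^\perp$ with $\|x\|\ge t$.

The sphere of radius $t$ in $M^\perp$ is compact and misses $C$. By Lemma 3.4(a), there is $c>0$ such that $\|R_nu\|\ge c$ on this sphere for all large $n$. Put $u=tx/\|x\|$. Monotonicity of $R_n$ and (3.1) give, once $\delta_n\le c/4$,

$$t\|R_nx\|\ge\langle R_nx,u\rangle\ge\langle R_nu,u\rangle\ge\tfrac12\|R_nu\|^2-\delta_n\|R_nu\|\ge c^2/4 .$$

This proves (5.1).

(a)⟹(b). Suppose that (b) fails. Take $t$ and $J_j$ from (2.2) for $e_n=\delta_n^2$. We first choose constants $\ell>0$ and $A\ge0$, closed convex sets $E_j\supseteq C$ with empty interior, a bounded sequence of points $c_j\in E_j$, and unit vectors $q_j$, such that

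$$\langle q_j,c_j\rangle=-2\ell,\qquad h_{E_j}(q_j)\le A,\qquad 4\mu\langle F(0),c_j\rangle\le(1-b)\chi^2t. \tag{5.2}$$

Here $\chi$ is given by (2.5).

*Case 1: $F(0)$ is not orthogonal to $C$.* Take $E_j=C$ and $q_j=-F(0)/\|F(0)\|$. By (1.1), we may take $A=0$, so that $\chi=1/32$ whatever $\ell$ is. Some $c\in C$ has $\langle F(0),c\rangle>0$. Let every $c_j$ be the same sufficiently small positive multiple of $c$, and define $\ell$ by (5.2).

*Case 2: $F(0)\perp C$ and $C$ is not a subspace.* There are $c\in C$ and a unit vector $q$ with $h_C(q)<\infty$ and $\langle q,c\rangle<0$. Indeed, otherwise $\langle q,-sc\rangle\le h_C(q)$ would hold for all $q$, all $c\in C$ and all $s\ge0$. Then $-sC\subseteq C$ for all $s\ge0$, and the convex set $C$ would be a subspace. Take $E_j=C$, $c_j=c$, $q_j=q$, $A=h_C(q)$ and $\ell=-\langle q,c\rangle/2$.

*Case 3: $C$ is a subspace.* Its codimension is infinite. Choose an orthonormal sequence $\{c_j\}$ orthogonal to $C$ and to $F(0)$. Take $E_j=C+[0,c_j]$, $q_j=-c_j$, $A=0$ and $\ell=1/2$.

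We now construct $K_n$ and $x_{n+1}$ recursively from any $x_1$. If $n\in J_j$, $\|x_n\|\le\ell$ and $\delta_n\le4(A+\ell)$, then Lemma 2.3 supplies a closed convex set $K_n$ with

$$c_j\in K_n,\qquad d_H(K_n,E_j)\le\delta_n,\qquad d(x_n,K_n)\ge\chi\delta_n .$$

For all other $n$, let $K_n=C$. In either case, define $x_{n+1}$ by (1.2) with $\widetilde S_n=P_{K_n}$.

Every point of $C$ lies within $\delta_n$ of $K_n$. In Cases 1 and 2, $d_H(K_n,C)\le\delta_n$, which gives (D). In Case 3, a sequence with $d(u_n,K_n)\to0$ differs from a sequence in $C$ by a weakly null sequence, because $c_j\rightharpoonup0$. Thus (D) holds again, and $\{P_{K_n}\}$ is admissible.

Suppose that $x_n\to0$. Then $y_n\to0$, since $d(0,K_n)\to0$. For all large $j$ and all $n\in J_j$, (2.6) and (5.2) give

$$\begin{aligned}\|x_{n+1}-c_j\|^2&=\|y_n-c_j\|^2+\alpha_n\big(2\mu\langle F(0),c_j\rangle+o(1)\big)\\&\le\|x_n-c_j\|^2-(1-b)\chi^2(\delta_n^2-t\alpha_n).\end{aligned} \tag{5.3}$$

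By (2.2), the squared distance to $c_j$ drops by at least $(1-b)\chi^2t$ across $J_j$. This is impossible for large $j$, since $x_n\to0$ and $\{c_j\}$ is bounded. □

## 6. Applications and examples

### 6.1. Convex feasibility problems

Let $\{C_i\}_{i\in\Lambda}$ be a finite or countable family of closed convex sets with $C=\bigcap_iC_i\ne\emptyset$. Fix weights $w_i>0$ with sum $1$. We run (1.2) with

$$\widetilde S_n=\sum_{i\in\Lambda}w_iP_{C_{n,i}},\qquad d_H(C_{n,i},C_i)\le\delta_n\ \text{ for all } i, \tag{6.1}$$

where the $C_{n,i}$ are closed and convex. A positive null sequence $\{\delta_n\}$ is *tolerated* if $x_n\to x^*$ for all such sets, every strongly monotone Lipschitz $F$, and every $x_1$.

A subfamily with intersection $M$ is *boundedly regular* if $d(u_k,M)\to0$ whenever $\{u_k\}$ is bounded and its distance to each member of the subfamily tends to zero. For finite families this is the notion of Bauschke and Borwein [4]. The empty subfamily has intersection $\mathcal H$.

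**Definition 6.1.** The family has *property (S)* if there are $p\in C$ and $\rho>0$ such that the subfamily indexed by

$$\Lambda_0=\{i\in\Lambda:B_\rho[p]\not\subseteq C_i\}$$

is boundedly regular and its intersection $M$ is an affine subspace.

**Theorem 6.2.** *Assume (A1) and (A2), and let $\{\delta_n\}$ denote a positive null sequence.*

*(a) If $\{\delta_n^2\}$ is negligible, or if the family has property (S), then $\{\delta_n\}$ is tolerated.*

*(b) Suppose that $\Lambda$ is finite or $\dim\mathcal H<\infty$. Then every positive null sequence is tolerated if and only if the family has property (S).*

*(c) Suppose that $\Lambda$ is finite, all $C_i$ are bounded, and (S) fails. Then $\{\delta_n\}$ is tolerated if and only if $\{\delta_n^2\}$ is negligible.*

For (b), we first turn tolerance into a geometric statement. Write $h_i=h_{C_i}$ and $g_i=g_{C_i}$.

**Lemma 6.3.** *Suppose that every positive null sequence is tolerated. Let $p\in C$ and $\varepsilon>0$. For all sufficiently small $\delta>0$ and every $c$ with $\sup_id(c,C_i)\le\delta$, there is $u\in B_\varepsilon[p]$ such that*

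$$g_i(\nu,u)\ge\min\{g_i(\nu,c),\delta\}\quad\text{for all } i\in\Lambda \text{ and all unit vectors } \nu. \tag{6.2}$$

*In particular, $d(u,C_i)\le d(c,C_i)$, and for unit vectors $\nu$,*

$$g_i(\nu,u)<\delta\quad\Longrightarrow\quad\langle\nu,u-c\rangle\le0. \tag{6.3}$$

*Proof.* The last two assertions follow from (6.2) and (2.3). Suppose that the first assertion fails for pairs $(\delta^{(j)},c_j)$ with $\delta^{(j)}\to0$.

Fix $j$. The weakly open sets

$$\{x:\min\{g_i(\nu,c_j),\delta^{(j)}\}-g_i(\nu,x)>\omega\},$$

where $i\in\Lambda$, $\|\nu\|=1$, $h_i(\nu)<\infty$ and $\omega>0$, cover the weakly compact ball $B_\varepsilon[p]$. Take a finite subcover.

Given $x$ in the ball, choose a member of the subcover containing it. Let $K_i$ be the set that Lemma 2.3(a) associates with the corresponding $C_i$ and $\nu$. For $l\ne i$, let $K_l=\overline{\operatorname{conv}}(C_l\cup\{c_j\})$. All these sets contain $c_j$ and lie within Hausdorff distance $\delta^{(j)}$ of the original sets. Moreover,

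$$\sum_lw_l\,d(x,K_l)^2\ge\omega_j,$$

where $\omega_j>0$ is independent of $x$.

Take $F(x)=x-p$, so that $x^*=p$. We run the iteration in stages, a device also used in [7, Example 4.4]. In stage $j$, set $\delta_n=\delta^{(j)}$ and use the sets just constructed for $x=x_n$, as long as $x_n\in B_\varepsilon[p]$. By (2.6), the points $y_n$ are bounded during these steps, and

$$\|x_{n+1}-c_j\|^2\le\|x_n-c_j\|^2-(1-b)\omega_j+O(\alpha_n).$$

Since $\alpha_n\to0$, this cannot continue forever. When $x_n\notin B_\varepsilon[p]$, make one step with the unperturbed sets and begin stage $j+1$.

The resulting sequence $\{\delta_n\}$ is positive and null, but $\|x_n-p\|>\varepsilon$ infinitely often. This is a contradiction. □

*Proof of Theorem 6.2.* (a) Lemma 3.2(a) gives (B), with $\varepsilon_n=0$ and $D_n(x)=\sum_iw_id(x,C_{n,i})^2$. Note that

$$d(x,C_i)\le\sqrt{D_n(x)/w_i}+\delta_n. \tag{6.4}$$

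If $u_n-\widetilde S_nu_n\to0$, then (3.2) shows that $D_n(u_n)\to0$ along every bounded subsequence. With (6.4), this proves (D). The negligible case now follows from Theorem 5.1(i).

Under (S), each $C_i$ contains $M$ or $B_\rho[p]$, so only (5.1) needs checking. If it fails, (6.4) gives $t>0$ and points $u_k$ with $d(u_k,M)\ge t$ and $d(u_k,C_i)\to0$ for every $i$. For $i\in\Lambda_0$, the closed convex set $C_i$ contains $M$, and is therefore invariant under translations by $M-M$. By convexity, the bounded sequence

$$u_k'=p+t\,\frac{u_k-P_Mu_k}{d(u_k,M)} \tag{6.5}$$

satisfies $d(u_k',C_i)\le d(u_k,C_i)\to0$ for $i\in\Lambda_0$. Since $d(u_k',M)=t$, this contradicts bounded regularity. Theorem 5.1(ii) applies.

(b) In view of (a), assume that every positive null sequence is tolerated. We prove (S).

*Finite families.* Let $\Lambda_0=\{i:C\cap\operatorname{int}C_i=\emptyset\}$. Averaging finitely many points of $C$ gives $p\in C$ that is interior to every $C_i$ with $i\notin\Lambda_0$. Translate so that $p=0$, and choose $\rho>0$ such that these sets contain $B_\rho[0]$. Then $\Lambda_0$ is the index set of Definition 6.1. Put $M=\bigcap_{i\in\Lambda_0}C_i$.

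Call a sequence $\{c_k\}\subseteq B_\rho[0]$ *almost feasible* if $d(c_k,C_i)\to0$ for all $i\in\Lambda_0$, and hence for all $i\in\Lambda$. We claim that every such sequence satisfies

$$\liminf_k\ \inf\{\langle q,c_k\rangle:\|q\|=1,\ h_i(q)\le A\}\ge0\quad\text{for all } i\in\Lambda_0,\ A\ge0. \tag{6.6}$$

Otherwise, after passing to a subsequence, there are $\ell>0$ and unit vectors $q_k$ with $h_i(q_k)\le A$ and $\langle q_k,c_k\rangle\le-2\ell$. Apply Lemma 6.3 with $\varepsilon=\ell$ and a fixed small $\delta\le4(A+\ell)$. For large $k$, it associates with $c_k$ a point $u_k\in B_\ell[0]$. All weak cluster points of $\{u_k\}$ lie in $C$.

Let $\chi$ be given by (2.5). The set $\{u:B_{\chi\delta}[u]\subseteq C_i\}$ is closed and convex, and it misses $C$ because $i\in\Lambda_0$. Hence $B_{\chi\delta}[u_k]\not\subseteq C_i$ for large $k$. Also $d(c_k,C_i)\le\chi\delta$ for large $k$. Lemma 2.3(b) now contradicts (6.2), and (6.6) is proved.

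Apply (6.6) to constant sequences. Every $c\in M$ has a positive multiple in $M\cap B_\rho[0]$. Thus $\langle q,c\rangle\ge0$ whenever $i\in\Lambda_0$ and $h_i(q)<\infty$. It follows that $-sM\subseteq M$ for all $s\ge0$, so $M$ is a subspace.

Suppose that the subfamily is not boundedly regular. The normalization (6.5) gives $t\in(0,\rho]$ and an almost feasible sequence $c_k\in M^\perp$ with $\|c_k\|=t$. Apply Lemma 6.3 with $\varepsilon=t/2$ to obtain $\delta$ and, for large $k$, points $u_k\in B_{t/2}[0]$. The sequence $\{u_k\}$ is again almost feasible.

By (6.6) for $\{u_k\}$, we can fix $k$ such that $g_i(\nu,u_k)<\delta$ whenever $i\in\Lambda_0$, $\|\nu\|=1$ and $h_i(\nu)\le\delta/2$. Put

$$v=\frac{\delta}{3t}(u_k-c_k),\qquad\text{so that } \|v\|\le\delta/2.$$

For these $\nu$, (6.3) gives $\langle\nu,v\rangle\le0\le h_i(\nu)$. For the remaining unit vectors, $\langle\nu,v\rangle\le\delta/2<h_i(\nu)$. Hence $v\in M$, that is, $u_k\in c_k+M$. This forces $\|u_k\|\ge t$, a contradiction.

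*Finite dimensional spaces.* Translate a relative interior point of $C$ to $0$. Let $N=\operatorname{span}C$, and choose $t>0$ with $N\cap B_t[0]\subseteq C$. Take $\delta$ from Lemma 6.3 for $p=0$ and $\varepsilon=t/2$, and put $\rho=\delta/2$.

We claim that every unit vector $\nu$ with $h_i(\nu)<\rho$ for some $i$ is orthogonal to $N$. If not, apply the lemma to $c=-tP_N\nu/\|P_N\nu\|\in C$. The resulting point $u$ lies in $C\cap B_{t/2}[0]$, so $-u\in C$ as well. Therefore $g_i(\nu,u)\le2h_i(\nu)<\delta$. But $\langle\nu,u-c\rangle\ge t\|P_N\nu\|/2>0$, contrary to (6.3).

Now suppose that $B_\rho[0]\not\subseteq C_i$, and choose a unit vector $\nu$ with $h_i(\nu)<\rho$. If $h_i(q)<\infty$, then $h_i(\nu+\tau q)<\rho\|\nu+\tau q\|$ for small $\tau>0$. The claim gives $q\perp N$. Hence $N\subseteq C_i$.

The intersection $M$ of these sets thus contains $N$, while $M\cap B_\rho[0]\subseteq C\subseteq N$. By convexity, $M=N$. Bounded regularity follows from compactness.

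(c) Sufficiency is (a). Suppose that $\{\delta_n^2\}$ is not negligible, and take $t$ and $J_j$ from (2.2). Translate so that $0\in C$, and let $F=I$. Choose $\rho>0$ such that $B_\rho[0]$ lies in every $C_i$ that has $0$ as an interior point.

Since (S) fails, $\operatorname{int}C=\emptyset$. For the same reason, the sets not containing $B_\rho[0]$ either have a nonzero common point or fail to be boundedly regular. After rescaling, we obtain $\ell\in(0,\rho/2]$ and points of norm $2\ell$ that are arbitrarily close to all the $C_i$ simultaneously.

Let $A$ bound the norms of all points of all $C_i$, and define $\chi$ by (2.5). Choose $c_j$ with

$$\|c_j\|=2\ell,\qquad\max_id(c_j,C_i)\le\chi\min_{n\in J_j}\delta_n .$$

Suppose that $n\in J_j$, $\|x_n\|\le\ell$ and $\delta_n\le4(A+\ell)$. Some $C_i$ does not contain $B_{\chi\delta_n}[x_n]$. Replace it by the set from Lemma 2.3 with $c=c_j$ and $q=-c_j/\|c_j\|$, and replace every other $C_l$ by $\overline{\operatorname{conv}}(C_l\cup\{c_j\})$. At all other steps use the unperturbed sets.

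If $x_n\to0$, then (2.6) gives (5.3) with $\chi^2\min_iw_i$ in place of $\chi^2$. Summation over $J_j$ gives the same contradiction as before. □

### 6.2. Examples

**Example 6.4.** Suppose that $\Lambda$ is finite and that each $C_i$ is a half-space, a hyperplane, or a set whose interior meets $C$. Then (S) holds.

Indeed, take $p$, $\Lambda_0$ and $M$ as in the proof for finite families. For $i\in\Lambda_0$, the set $C_i$ is a half-space or hyperplane whose boundary contains $C$. Since $M$ is convex and agrees with $C$ near $p$, it is the intersection of these boundary hyperplanes. The distances to $M$ and to these sets depend only on a finite dimensional component, so compactness gives bounded regularity.

Thus (6.1) solves (1.1) over any consistent finite linear system, however slowly the errors in its right-hand sides tend to zero. The perturbed systems need not be consistent.

**Example 6.5.** Let $\alpha_n=n^{-s}$ with $0<s\le1$, and let $\delta_n=n^{-\beta}$ with $\beta>0$. Then $\{\delta_n^2\}$ is negligible exactly when $\beta>s/2$.

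Consider a single closed convex set $C$ and the mappings $\widetilde S_n=P_{K_n}$ with $d_H(K_n,C)\le\delta_n$. The requirement $\delta_n=o(\alpha_n)$ suggested by (1.3) is $\beta>s$. Theorems 5.3 and 6.2 give the exact range for each fixed $F$:

| The set $C$ | Convergence to $x^*$ for all such $K_n$ |
|---|---|
| has an interior point | for every $\beta>0$ |
| is an affine subspace | for every $\beta>0$ |
| is any other closed convex set | if and only if $\beta>s/2$ |

For instance, the segment $[-1,1]\times\{0\}\subset\mathbb R^2$, used as one set, requires $\beta>s/2$. If it is described instead as the intersection of a line and two half-planes, then Example 6.4 allows every $\beta>0$.

**Remark 6.6.** We have not proved the necessity of (S) for infinite families in infinite dimensional spaces. Nor have we determined which individual sequences are tolerated when (S) fails for an infinite family, or for a family of several sets some of which are unbounded. The sufficient conditions of Theorem 6.2(a) apply in these cases too.
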